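# Linkage breaks the logarithmic barrier in predicting unobserved genetic variation

Claude

*Autonomous unpublished manuscript*

## Introduction

Planning a sequencing project requires a forecast of the number of variants in $N$ genomes when only $k$ have been sequenced. Zou et al. [1] addressed this with UnseenEst, which treats sites as independent, reads only the site frequency spectrum (SFS), and assumes no parametric form for demographic history. Methods of this kind extrapolate by a factor that is logarithmic in the amount of data, and over arbitrary frequency distributions this cannot be improved [2–5]. Taken at face value, the limit says that a pilot study can speak only for projects slightly larger than itself.

Sequencing also reveals where each variant lies and who carries it. Here we show that, under the standard model of population genetics, this information removes the logarithmic limit.

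## Results

We work in the coalescent with recombination, with an unknown and nonparametric history of population size. We call a history *regular* if doubling the time span multiplies the accumulated genetic drift by at most a constant. The goal is to predict the number of variants in $N$ genomes with small relative error.

| Data | Histories | Prediction is |
|---|---|---|
| SFS only | regular | impossible at $N\asymp k\log^2k$ (Theorem 2.6) |
| Genomes, recombination map unknown | regular | consistent exactly when $N=o(k^2)$ (Theorems 2.2, 2.5) |
| Genomes, recombination map known | arbitrary | possible to any fixed accuracy for $N\le k^{1+c}$ (Theorem 2.3) |

The first row shows that the coalescent assumption does not by itself give polynomial extrapolation. The gain comes from linkage.

Our estimator, SpacingEst, uses the number of observed variants and the positions of the singletons in each genome. Singletons are sparse wherever a genome has a close relative in the sample. Let $q(t)$ be the probability that a genome, at a given site, shares no ancestor with another sampled genome within the last $t$ time units. With $f=1-k/N$, the number of new variants is approximately

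$$k\int\frac{f\,q(t)}{1-f\sqrt{q(t)}}\,dt .$$

For $N$ close to $k$ this is the Good–Turing estimate. For large $N$ it depends on the lower tail of the time to the nearest relative, down to probability $k/N$. The sample contains about $k^2/N$ genomes in that tail.

The obstacle is that recombination leaves only a bounded expected number of mutations on each shared segment, so no single time can be measured accurately. We recover the tail by deconvolving singleton counts in windows of every length.

## Discussion

The theorems assume neutral variation in one randomly mating population, no recurrent mutation, and phased, error-free genomes with known ancestral alleles. They do not cover loss-of-function variants or admixed cohorts. The constants are not optimized, and we report no experiments. For arbitrary histories the exponent $c$ depends on the accuracy, and we do not determine its best value. Within this model, reducing genomes to allele counts shortens the extrapolation factor from polynomial to polylogarithmic.

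# Supplementary Note for SpacingEst

## 1 Preliminaries

**The model.** A haploid genome is the interval $[0,1]$, parametrized so that mutation is uniform. Time runs backward, in units in which a genome gains one mutation on average. A *history* is a continuous increasing bijection $R$ of $[0,\infty)$. Its derivative is inversely proportional to the population size. A *recombination map* is a measurable function $\rho:[0,1]\to[0,\kappa]$, and we write $\rho(I)=\int_I\rho$.

The ancestral graph [7,8] starts with $N$ lineages. Each pair merges at rate $dR(t)$. Each lineage splits at a breakpoint in $dy$ at rate $\rho(y)\,dy\,dt$, after which the sites on the two sides of $y$ follow different lineages. Following one site $x$ gives a tree. Given the graph, mutations fall on the tree at $x$ as a Poisson process with intensity $dx\,dt$ per branch.

Let $V_n$ be the number of mutations carried by some but not all of the first $n$ genomes. We observe the first $k$ genomes, where $2\le k<N$, and we assume $\mathbb EV_N<\infty$.

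**Definition 1.1.** A history is *$B$-regular* if $R(2t)\le BR(t)$ for all $t$.

This includes every history whose population size stays within a bounded ratio, and every polynomial rate of growth. No smoothness is required.

**Definition 1.2.** An estimate $\hat V$ is *$\xi$-accurate* if $\Pr[\,|\hat V-V_N|>\xi\,\mathbb EV_N]\le\xi$.

**Definition 1.3.** The *fingerprint*, or SFS, lists for each $1\le i<k$ the number of mutations carried by exactly $i$ observed genomes. A *singleton* is carried by exactly one.

For $a\le k$, let $T_a(x)$ be the first time at which genome $a$ shares an ancestor at site $x$ with another observed genome. The lowest-numbered such genome is its *nearest relative* at $x$. For an interval $I\ni x$, let $\mathcal U_a(x,I)$ be the event that no split with breakpoint in $I$ occurs on the path from $a$ to this relative in the tree at $x$.

We use three standard consequences of the construction.

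- **(P1)** The tree of any $n$ genomes at a fixed site is Kingman's coalescent [6], run on the clock $\tau=R(t)$. In particular, $\Pr[T_a(x)\le t]\le kR(t)$.
- **(P2)** Given the tree at $x$, the splits on its branches form a Poisson process. Thus $\mathcal U_a(x,I)$ has conditional probability $e^{-2\rho(I)T_a(x)}$. On this event, $T_a\le T_a(x)$ throughout $I$.
- **(P3)** Given the graph, the singletons of genome $a$ form a Poisson process with intensity $T_a(x)\,dx$, independently over $a$.

**Remarks on the model.** Our guarantees require $\mathbb EV_N\ge N$, or slightly more. For scale, [1] projects about 11 million coding variants in one million haploid exomes. The coalescent itself becomes a less accurate description when the sample approaches the population size [21].

## 2 The SpacingEst Algorithm

Define

$$\alpha_n(\tau)=\frac{n}{1+n\tau/2},\qquad h(\tau)=1-(1+k\tau/2)^{-2}.$$

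At clock time $\tau$, a sample of size $n$ has about $\alpha_n(\tau)$ ancestors, and about a fraction $h(\tau)$ of the observed genomes have met a relative. Since $\alpha_n'=-\alpha_n^2/2$, the number of new variants is close to the integral of $\frac12(\alpha_N^2-\alpha_k^2)$ over the region $\{(t,\tau):R(t)\le\tau\}$. The algorithm tests each point for membership in this region.

Throughout, $\epsilon,\delta,\eta\in(0,1/4)$.

**Lemma 2.1.** *There is a finitely supported $w:\{0,1,\dots\}\to\mathbb R$ such that $\psi(z)=\mathbb E\,w(\mathrm{Poi}(z))$ satisfies $0\le\psi\le1$, $\psi\ge1-\eta$ on $[0,\delta]$, and $\psi(z)\le\eta e^{-z/2}$ for $z\ge(1+\epsilon/2)\delta$.*

*Proof.* Let $\chi$ be continuous with values in $[0,1]$, equal to 1 on $[0,\delta]$ and to 0 from $(1+\epsilon/2)\delta$ on. The functions $e^{-z/4}p(z)$, with $p$ a polynomial, are uniformly dense in $C_0[0,\infty)$ [22]. Approximate $\sqrt{1-\eta/2}\,e^{z/4}\chi(z)$ closely enough that $\psi(z)=e^{-z}p(z)^2$ is within $\frac\eta2e^{-z/2}$ of $(1-\eta/2)\chi(z)^2$. Let $w(i)$ be the $i$th derivative of $p^2$ at 0. □

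> **Algorithm SpacingEst.**
>
> **Input:** $k$ genomes, a target size $N$, and parameters $\epsilon,\delta,\eta$.
>
> - Set $\tau_0=\epsilon/N$, $\tau_1=1/(\epsilon k)$ and $\hat t=1+2V_k/(\epsilon k)$.
> - For each $(t,\tau)$, take the window $I=[0,\delta/t]$. A genome with $i$ singletons in $I$ has *score* $w(i)$. Let $Y(t,\tau)$ be the average score, or 0 if $I\not\subseteq[0,1]$.
> - Let $\hat\Omega=\{(t,\tau):t\le\hat t,\ \tau_0\le\tau\le\tau_1,\ Y(t,\tau)\le h(\tau)\}$.
>
> **Output:** $\displaystyle V_k+\iint_{\hat\Omega}\tfrac12\big(\alpha_N(\tau)^2-\alpha_k(\tau)^2\big)\,d\tau\,dt$.

If $R$ rises abruptly just after time $t$, the few genomes with $T_a\le t$ are swamped by those with slightly larger $T_a$. To separate them we use longer windows. Most shared segments are broken by recombination within such a window, so the surviving segments must be reweighted.

> **Algorithm SpacingEst2.**
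>
> **Input:** as above, together with $\rho$. Only the window and the score change.
>
> - Let $J$ be the least positive integer with $n:=J(J+1)\ge1+\log(1/h(\tau))$. Set $(n_1,\dots,n_{2J})=(1,2,\dots,J,J,\dots,2,1)$.
> - Cut $I=[0,2n\delta/t]$ into consecutive cells $I_j$ of length $2n_j\delta/t$.
> - Assign each of a genome's singletons in $I_j$ to one of $2n_j$ boxes, using an independent uniform mark attached to the singleton. Let $c_1,\dots,c_{n_j}$ be the counts in the first $n_j$ boxes. Let $X$ be the set of positions in the other boxes.
> - The genome's score is the product, over cells, of
> $$\Big(\sum_{\substack{S\subseteq[n_j]\\|S|>n_j/2}}\ \prod_{i\in S}w(c_i)\prod_{i\notin S}(1-w(c_i))\Big)\cdot\mathbf 1\{|X|\le n_j\}\prod_{x\in X}(1+4\rho(x)).$$

### 2.1 Performance Guarantees

**Theorem 2.2.** *For all $\xi>0$, $B$ and $\kappa$ there are parameters $\epsilon,\delta,\eta$ and a constant $c>0$ with the following property. If $k<N\le ck^2$, then SpacingEst is $\xi$-accurate for every map $\rho\le\kappa$ and every $B$-regular history with $\mathbb EV_N\ge N$.*

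**Theorem 2.3.** *For all $\xi>0$ and $\kappa$ there are parameters $\epsilon,\delta,\eta$ and constants $c,k_0>0$ with the following property. If $k\ge k_0$ and $k<N\le k^{1+c}$, then SpacingEst2 is $\xi$-accurate for every map $\rho\le\kappa$ and every history with $\mathbb EV_N\ge N\log(eN/k)$.*

**Corollary 2.4.** *Fix $j$. Under the hypotheses of either theorem, with constants also depending on $j$, the number of variants carried by exactly $j$ of the $N$ genomes can be predicted to within $\xi\,\mathbb EV_N$ with probability at least $1-\xi$. So can the number carried by at least $j$.*

The next theorem shows that $k^2$ is the limit for every estimator and every recombination map.

**Theorem 2.5.** *For all $A>1$ and $\kappa$ there is a constant $C$ such that, for every $\rho\le\kappa$ and all large $N$, there are two 4-regular histories with these properties:*

- *under each, $\mathbb EV_N\ge N$ and $V_N/\mathbb EV_N\to1$ in probability;*
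- *the two values of $\mathbb EV_N$ differ by a factor of at least $A$;*
- *the two laws of the $k$ observed genomes have total variation distance at most $1-e^{-Ck^2/N}$.*

The last theorem applies to every method that reads only the fingerprint, including UnseenEst.

**Theorem 2.6.** *There are absolute constants $B,C$ with the following property. Let $k\to\infty$, $Ck\log^2k\le N\le k^2$ and $\rho=0$. There are two $B$-regular histories that have the first two properties of Theorem 2.5 with $A=2$, and whose fingerprint laws have total variation distance $o(1)$. The distance is also $o(1)$ for independent sites, meaning that the fingerprint entries are independent Poisson variables with the same expectations.*

## 3 Related works

Logarithmic extrapolation and its optimality are established in [2,3], and sharper rates in [4]. Eriksson [5] allows dependence among the species in an observation and again obtains a logarithmic horizon. Gravel [11] gives linear programming bounds from the SFS. Longer forecasts are available from parametric priors [12,13] or regularly varying tails [14]. These assume that the unseen part of the frequency distribution continues the observed pattern. Regularity makes no such assumption, as Theorem 2.6 shows.

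It is well known that linked data inform demographic history [15–17]. The use of singleton spacing to measure terminal branches is due to Field et al. [9], who applied it to detect selection. The limit law $h$ appears in [10]. Kim et al. [18] bound the data needed to learn a history when coalescence times are observed exactly. To our knowledge, polynomial extrapolation guarantees from mutation data over nonparametric histories, and the threshold $k^2$, are new.

Limits on inferring history from the SFS appear in [19,20]. The proof of Theorem 2.6 combines the idea of oscillating histories from [19] with Chebyshev moment matching, as in [24].

## 4 Proofs of the Guarantees

We first collect estimates for a single tree. We then show that the output is accurate whenever the tests $Y\le h(\tau)$ are *reliable*, and verify reliability for each algorithm. The lower bounds come last.

The notation $O(\cdot)$ hides absolute constants unless stated otherwise. The positive constants $c_\epsilon,C_\epsilon$ depend only on $\epsilon$ and may change from line to line. In the upper bounds, $k$ is large in terms of all the parameters. In Theorem 2.2 this follows from $k>1/c$.

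### 4.1 One tree

Let $A_n$ be the number of blocks of Kingman's $n$-coalescent at time $\tau$, and let $K_i$ be the number of blocks of size $i$. Put $m=\mathbb EA_n$ and $v=\operatorname{Var}A_n$.

**Lemma 4.1.**

1. *$\alpha_n\le m\le\alpha_n+1$ and $v\le\min(m,n-m)$.*
2. *The ratio $\mathbb E[A_n(A_n-1)]/\mathbb E[A_n-1]$ is nonincreasing in $\tau$.*
3. *Given $A_n=l\ge2$,*
$$\mathbb EK_i=l\binom{n-i-1}{l-2}\Big/\binom{n-1}{l-1}\le\frac{l(l-1)}{n-1},\qquad\operatorname{Var}K_i=O(l),\qquad\operatorname{Var}K_1\le2(n-l).$$
4. *For the nested samples, $\mathbb E[A_N-A_k\mid A_N]\le A_N(A_N-1)/k$.*

*Proof.* (1) The count $A=A_n$ drops by one at rate $\binom A2$. Hence

$$m'=-\tfrac12(v+m^2-m),\qquad v'=-m'-\mathbb E[(A-m)^2(A+m-1)]\le-m'-mv.$$

It follows that $v\le n-m$. It also follows that $(v-m)'\le-(m-1)(v-m)$, so $v\le m$. Therefore $-m^2/2\le m'\le-(m-1)^2/2$. Integrating gives the bounds on $m$.

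(2) The logarithmic derivative of the ratio is

$$-\frac{\mathbb E[A(A-1)^2]}{\mathbb E[A(A-1)]}+\frac{\mathbb E[A(A-1)]}{2\,\mathbb E[A-1]}.$$

This is nonpositive by Cauchy–Schwarz and the inequality $A^2(A-1)\le2A(A-1)^2$.

(3) Given $A_n=l$, the block sizes in random order form a uniform composition of $n$ into $l$ parts [6]. Equivalently, $l-1$ cuts are placed uniformly among $n-1$ gaps. This gives the mean. Moving one cut changes $K_i$ by $O(1)$, so revealing the cuts one at a time gives variance $O(l)$. A given part equals 1 with probability $\frac{l-1}{n-1}$, and two given parts do so with probability at most its square. Hence $\operatorname{Var}K_1\le l\frac{n-l}{n-1}$.

(4) A block of size $i$ misses the first $k$ genomes with probability at most $(1-i/N)^k$. Now use (3) and $\sum_{i=1}^N(1-i/N)^k\le\frac N{k+1}\le\frac{N-1}k$. □

Let $\tilde A_n=A_n\mathbf 1\{A_n\ge2\}$. Given the graph, $V_n$ is Poisson with mean $\iint\tilde A_n\,dx\,dt$, and $V_N-V_k$ is Poisson with mean $\iint(\tilde A_N-\tilde A_k)\,dx\,dt$. Part (1) gives

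$$\mathbb E|\tilde A_n-\alpha_n|\le2+\sqrt{\alpha_n+1},\qquad\mathbb E\tilde A_n\le2\alpha_n.\tag{1}$$

### 4.2 Reliable tests

Write $t'=(1+\epsilon)t$ and $\bar R=\min(R(t),2\tau_1)$.

**Definition 4.2.** The tests are *reliable from $t_0$* if the following hold for all $t\ge t_0$ and $\tau\in[\tau_0,\tau_1]$.

- **(R1)** If $R(t')\le(1-\epsilon)\tau$, then $\Pr[Y>h(\tau)]\le\epsilon$.
- **(R2)** If $R(t)\ge(1+\epsilon)\tau$, then $\displaystyle\Pr[Y\le h(\tau)]\le\epsilon^2\Big(\frac1{1+N\bar R}+\frac{\tau^2}{\bar R^2}\Big)$.

**Lemma 4.3.** *Suppose that $\mathbb EV_N\ge N$ and that the tests are reliable from some $t_0\le\epsilon\,\mathbb EV_N/N$. Then the output is $O(\sqrt\epsilon)$-accurate.*

*Proof.* Put $t_1=R^{-1}(\tau_1)$, $t_2=R^{-1}(2\tau_1)$ and $\beta=\alpha_N-\alpha_k$. Define

$$S=\int_0^{t_2}\alpha_N(R(t))\,dt,\qquad\Omega=\{(t,\tau):\tau_0\le\tau\le\tau_1,\ R(t)\le\tau\}.$$

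For $t\le t_2$ we have $\alpha_N\ge\alpha_k\ge\epsilon k/2$. By (1), $\mathbb E|\tilde A_n-\alpha_n|\le\epsilon\alpha_n$ at these times for $n=k,N$. In particular, $S\le2\,\mathbb EV_N$.

*Step 1: the true region gives the right answer.* We claim that

$$\mathbb E\Big|V_N-V_k-\iint_\Omega|\beta'(\tau)|\,d\tau\,dt\Big|=O(\epsilon\,\mathbb EV_N).\tag{2}$$

The Poisson noise contributes at most $\sqrt{\mathbb EV_N}\le\epsilon\,\mathbb EV_N$. Since $\alpha_N(\tau_1)\le2\epsilon k$, parts (1) and (2) of Lemma 4.1 give

$$\mathbb E[A_N(A_N-1)]\le6\epsilon k\,\mathbb E\tilde A_N\qquad(t\ge t_1).\tag{3}$$

Also $\tilde A_N-\tilde A_k\le2(A_N-A_k)$. By part (4), times after $t_1$ therefore contribute $O(\epsilon\,\mathbb EV_N)$.

For $t\le t_1$, replacing $\tilde A_N-\tilde A_k$ by $\beta(R(t))$ costs at most $2\epsilon S$. The inner integral in (2) equals $\beta(\max(R(t),\tau_0))-\beta(\tau_1)$. This is within $3\epsilon\,\alpha_N(R(t))$ of $\beta(R(t))$, because $\alpha_N(\tau_0)\ge(1-\epsilon/2)N$ and $\beta\le\alpha_N\alpha_k/k$. This proves (2).

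*Step 2: the cutoff.* Let $\bar t=1+2\,\mathbb EV_N/(\epsilon^2k)$. We claim that $t_1\le\hat t\le\bar t$ with probability $1-O(\epsilon)$. The upper bound is Markov's inequality. The lower bound is trivial if $t_1\le1$. Otherwise, the number of observed variants younger than $t_1$ has relative $L^1$ distance $O(\epsilon)$ from $\int_0^{t_1}\alpha_k(R(t))\,dt\ge\epsilon kt_1$, and the claim follows.

*Step 3: few tests are wrong.* Let $\nu=|\alpha_N'(\tau)|\,d\tau\,dt$, which dominates $|\beta'|\,d\tau\,dt$. Consider the points of $[0,\bar t]\times[\tau_0,\tau_1]$ at which the test disagrees with membership in $\Omega$. We bound their expected measure in four parts.

- Points with $t<t_0$ have measure at most $Nt_0\le\epsilon\,\mathbb EV_N$.
- Points covered by (R1) lie in $\Omega$ and contribute at most $\epsilon S$.
- Points covered by (R2) contribute at most $2\epsilon^2\alpha_N(\bar R)$ for each $t$. Here we use that $\tau\alpha_N(\tau)$ is increasing and at most 2. The total is at most $2\epsilon^2S+2\epsilon^3k\bar t=O(\epsilon\,\mathbb EV_N)$.
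- The remaining points lie in $\{t\le t_2,\ (1+\epsilon)\tau>R(t)\}$, which has measure at most $(1+\epsilon)S$. They lie outside its subset $\{t'\le t_2,\ (1-\epsilon)\tau\ge R(t')\}$, which has measure at least $\frac{1-\epsilon}{1+\epsilon}S$. So they contribute at most $3\epsilon S$.

By Step 2 and Markov's inequality,

$$\nu(\hat\Omega\,\triangle\,\Omega)\le\sqrt\epsilon\,\mathbb EV_N\quad\text{with probability }1-O(\sqrt\epsilon).\tag{4}$$

Together with (2), this proves the lemma. □

From now on $\epsilon$ is a sufficiently small multiple of $\xi^2$. It remains to verify reliability.

### 4.3 Unbroken haplotypes

Fix $t$ and a window $I=[0,\ell]$, and put $\Gamma=e^{4\kappa t\ell}$. For $\sigma\le R(2t)$, let $G_a(\sigma)$ be the indicator that $R(T_a(0))\le\sigma$ and $\mathcal U_a(0,I)$ holds. Define

$$M_a(\sigma)=G_a(\sigma)\,e^{2\rho(I)T_a(0)}\in[0,\Gamma],\qquad M(\sigma)=\frac1k\sum_aM_a(\sigma).$$

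**Lemma 4.4.** $\mathbb E\big(M(\sigma)-h(\sigma)\big)^2=O\big(\Gamma^2(\sigma+k^{-2})\big)$.

*Proof.* Condition on the tree at site 0 and consider its blocks at clock time $\sigma$. By (P2), the conditional mean of $M$ is $1-K_1/k$, and different blocks contribute independently. A block of size $s$ contributes variance at most $2\Gamma^2s(s-1)/k^2$. The sum of $s(s-1)$ over blocks counts ordered pairs that have coalesced, so its mean is at most $k^2\sigma$.

Next, $1-h=\alpha_k^2/k^2$, while $\mathbb E[K_1\mid A_k]/k$ is within $1/k$ of $A_k^2/k^2$. Parts (1) and (3) of Lemma 4.1, with $k-\mathbb EA_k\le k^2\sigma/2$, give $\mathbb E(1-K_1/k-h)^2=O(\sigma+k^{-2})$. □

Below, $[x,y]$ denotes the interval between $x$ and $y$ in either order.

**Lemma 4.5.** *Fix sites $x,y$ and a time $u$. Outside an event of probability $18k^2R(u)^2$, the inequalities $T_a(x),T_a(y)\le u$ imply both $\mathcal U_a(x,[x,y])$ and $T_a(x)=T_a(y)$.*

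*Proof.* For observed genomes $b,b'\ne a$, follow site $x$ in $a$ and $b$, and site $y$ in $a$ and $b'$. At most four lineages are involved at any time. The probability of two or more mergers among them by time $u$ is thus at most $(6R(u))^2/2$. Exclude this event for all $b,b'$.

Now let $b$ and $b'$ be the nearest relatives at $x$ and $y$. A single merger of two lineages must complete both coalescences. No earlier merger has occurred among the followed lineages. Hence $b=b'$, and neither genome has had $x$ separated from $y$. □

The next two proofs share some notation. Let $\Psi_a$ be the conditional mean of the score of genome $a$ given the graph, and let $\bar\Psi=\frac1k\sum_a\Psi_a$. Call an interval *young* for $a$ if the average of $T_a$ over it is at most $(1+\epsilon/2)t$, and *old* otherwise. In a young interval, $T_a\le t'$ on at least a fraction $\epsilon/4$ of the sites. Finally, $h(0)=0$ and

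$$c_\epsilon k\le h'\le k\quad\text{on }[0,2\tau_1].\tag{5}$$

### 4.4 Proof of Theorem 2.2

Here $\Gamma=e^{4\kappa\delta}$. We take $t_0=\delta\le\epsilon$ and $c\le\epsilon$, so that $\tau_0\ge k^{-2}$. By (P3), $\Psi_a=\psi(z_a)$ with $z_a=\int_IT_a$. Jensen's inequality, (P1) and regularity give

$$\mathbb Ee^{-z_a/2}\le\mathbb Ee^{-\delta T_a(0)/2t}\le k\int_0^\infty R(2ts/\delta)e^{-s}ds\le C_{B,\delta}\,kR(t).\tag{6}$$

Since $w$ has finite support, $\mathbb E\,w(\mathrm{Poi}(z))^2\le C_we^{-z/2}$. The scores are independent given the graph, so

$$\mathbb E(Y-\bar\Psi)^2\le C'\min(R(t),1/k)\le C'\bar R.\tag{7}$$

Here and below, $C'$ depends only on $\epsilon,\delta,\eta,B,\kappa$.

*Condition (R1).* Let $\sigma=R(t')$ and $G_a=G_a(\sigma)$. Let $\phi_a$ be the fraction of $I$ on which $T_a\le t'$. If $G_a=1$ then $\phi_a=1$. Therefore

$$\Psi_a\le M_a(\sigma)+Z_a,\qquad Z_a=\frac4\epsilon(\phi_a-G_a)+\eta e^{-z_a/2}\ge0.$$

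By (P1) and (P2), $\mathbb E(\phi_a-G_a)\le4\kappa\delta\,k\sigma$. With (6), this gives

$$\mathbb EZ_a\le(16\kappa\delta/\epsilon+\eta C_{B,\delta})\,k\tau.$$

By (5), $h(\tau)-h(\sigma)\ge c_\epsilon k\tau$. Choose $\delta$ small, and then $\eta$ small. By Markov's inequality, the average of the $Z_a$ then exceeds a third of this gap with probability at most $\epsilon/2$.

By Lemma 4.4, (7) and Chebyshev's inequality, the probability that $|M(\sigma)-h(\sigma)|$ or $|Y-\bar\Psi|$ exceeds a third of the gap is at most $C'/(k^2\tau)\le C'c/\epsilon$. This is below $\epsilon/2$ for small $c$.

*Condition (R2).* If $G_a(\bar R)=1$ then $z_a\le\delta$. Hence $\bar\Psi\ge(1-\eta)M(\bar R)/\Gamma$. We have $\bar R\ge(1+\epsilon)\tau$, so for small $\delta$ and $\eta$, (5) gives

$$(1-\eta)h(\bar R)/\Gamma-h(\tau)\ge c_\epsilon k\bar R.$$

Lemma 4.4 and (7) now give $\Pr[Y\le h(\tau)]\le C'/(k^2\bar R)\le C'c/(N\bar R)$. Since $N\bar R\ge\epsilon$, this is at most $\epsilon^2/(1+N\bar R)$ for small $c$. Lemma 4.3 completes the proof. □

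### 4.5 Proof of Theorem 2.3

Write $h=h(\tau)$. Let $\zeta,\gamma\in(0,1/8)$ be constants, to be chosen small in terms of $\epsilon$.

**One cell.** Given the graph, the box counts and $X$ are independent. Let $\bar T_j$ be the average of $T_a$ over $I_j$. The factor for cell $j$ has conditional mean

$$\psi_j=\Pr\big[\mathrm{Bin}\big(n_j,\psi(\delta\bar T_j/t)\big)>n_j/2\big]\cdot e^{2\int_{I_j}\rho T_a}\,\Pr\Big[\mathrm{Poi}\Big(\tfrac12\textstyle\int_{I_j}(1+4\rho)T_a\Big)\le n_j\Big],$$

and $\Psi_a=\prod_j\psi_j$. The last two terms together are the mean of a variable bounded by $(1+4\kappa)^{n_j}$.

Choose $\eta$ and $\delta$ so that $2\sqrt\eta\,(1+4\kappa)\le\zeta/2$ and $e\delta(1+4\kappa)\le\zeta/2$. The tail bounds $\Pr[\mathrm{Bin}(s,\eta)\ge s/2]\le(2\sqrt\eta)^s$ and $\Pr[\mathrm{Poi}(\lambda s)\ge s]\le(e\lambda)^s$ give:

- **(a)** $0\le\psi_j\le e^{2\int_{I_j}\rho T_a}$ always;
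- **(b)** $\psi_j\le\zeta^{n_j}$ if $I_j$ is old;
- **(c)** $\psi_j\ge(1-\zeta^{n_j})\,e^{2\int_{I_j}\rho T_a}$ if $T_a\le t$ throughout $I_j$.

**Parameters and noise.** We have $n\le3(1+\log(1/h))$, $h\ge c_\epsilon k/N$ and $\Gamma=e^{8\kappa\delta n}$. Decrease $\delta$ so that $16\kappa\delta\le\gamma$ and

$$\Gamma\le1+\gamma h^{-1/10}\quad\text{for all }h\in(0,1].\tag{8}$$

This is possible because $e^{sx}-1\le10s(e^{x/10}-1)$ for $x\ge0$ and $0\le s\le1/10$. All windows fit once $t\ge t_0:=C_\epsilon\delta\log(eN/k)$. For small $\delta$, this $t_0$ meets the requirement of Lemma 4.3.

Scores are bounded by $W^n$, where $W$ depends only on $w$ and $\kappa$. Hence $\mathbb E(Y-\bar\Psi)^2\le W^{2n}/k$. By this bound and Lemma 4.4, for the values $\sigma\le2\tau_1$ used below,

$$|Y-\bar\Psi|+|M(\sigma)-h(\sigma)|\le\zeta h\tag{9}$$

except with probability $C'(N/k)^{C'}/k$, where $C'$ depends only on the parameters. If $c$ is small and $k$ is large, this probability is below $\frac12\epsilon^2/(1+2N\tau_1)$. That is admissible in both (R1) and (R2), so we may assume (9).

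**Condition (R1).** Put $\sigma=R(t')$ and $p=k\tau\le C_\epsilon h$. For $x,y\in I$, Lemma 4.5 and (P2) give

$$\Pr\big[T_a(x),T_a(y)\le t',\ \mathcal U_a(x,[x,y])\text{ fails}\big]\le\omega:=\min(18p^2,\ p\log\Gamma).$$

Bounding the minimum by the geometric mean and using (8), we get $\Gamma\omega\le C_\epsilon\sqrt\gamma\,h$.

If $G_a(\sigma)=1$, then $\Psi_a\le M_a(\sigma)$ by (a). We bound the mean of the remainder $Z_a=\Psi_a(1-G_a(\sigma))$.

If no cell is young, then $\Psi_a\le\zeta^n\le\zeta h$. Otherwise, let $I_i$ and $I_j$ be the first and last young cells. Let $d=(i-1)+(2J-j)$ be the number of cells outside them. By (b), these outer cells contribute a factor of at most $\zeta^d$. By (a), the cells $I_i$ and $I_j$ contribute at most $e^{8\kappa\delta(n_i+n_j)}\le2^{d+2}$.

The cells strictly between them contribute at most $\Gamma$, by (a) and (b). If $\mathcal U_a(x,[x,y])$ holds with $x\in I_i$ and $y\in I_j$, they contribute at most $e^{2\rho([x,y])T_a(x)}$. So, on the event that the first and last young cells are $I_i$ and $I_j$,

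$$\Psi_a\le\frac{64(2\zeta)^d}{\epsilon^2}\operatorname*{avg}_{x\in I_i,\,y\in I_j}\mathbf 1\{T_a(x),T_a(y)\le t'\}\Big(e^{2\rho([x,y])T_a(x)}\mathbf 1_{\mathcal U}+\Gamma\mathbf 1_{\mathcal U^c}\Big),\tag{10}$$

where $\mathcal U=\mathcal U_a(x,[x,y])$. By (P2), the exponential cancels the conditional probability of $\mathcal U$. The average in (10) therefore has mean at most $p+\Gamma\omega$. There are at most $d+1$ pairs $(i,j)$ for each $d$, so all the cases with $d\ge1$ contribute at most $C_\epsilon\zeta h$.

For $d=0$ we also use $G_a(\sigma)=0$. The second term of the average has mean at most $\Gamma\omega$. We split the first term into two cases.

- Suppose $\mathcal U_a(x,I)$ fails. Then a split has its breakpoint in $I\setminus[x,y]$, a set of length at most $4\delta/t$. By (P2), this case has mean at most $16\kappa\delta p\le\gamma p$.
- Suppose $\mathcal U_a(x,I)$ holds. Then $T_a\le t'$ at both endpoints of $I$, and $G_a(\sigma)=0$ means that $\mathcal U_a(0,I)$ fails. This case has mean at most $\Gamma\omega$.

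Altogether, $\mathbb EZ_a\le C_\epsilon(\zeta+\sqrt\gamma)h$. By (5), $h(\sigma)\le(1-c_\epsilon)h$. For small $\zeta$ and $\gamma$, (R1) follows from (9) and Markov's inequality.

**Condition (R2).** Let $\sigma\le\bar R$. If $G_a(\sigma)=1$, then $T_a\le t$ on $I$. So (c) gives

$$\Psi_a\ge(1-4\zeta)\,G_a(\sigma)\,e^{2\int_I\rho T_a}.\tag{11}$$

First suppose $\bar R>\tau h^{-1/4}$, and take $\sigma=\bar R$. Then $\bar\Psi\ge(1-4\zeta)M(\sigma)/\Gamma$. By (5) and $\bar R\ge(1+\epsilon)\tau$, we have $h(\sigma)\ge h(1+c_\epsilon h^{-1/4})$. For small $\gamma$, (8) then gives $h(\sigma)/\Gamma\ge h(1+c_\epsilon)/(1+\gamma)$. Thus (9) forces $Y>h$ when $\zeta$ and $\gamma$ are small.

Now suppose $\bar R\le\tau h^{-1/4}$, and take $\sigma=(1+\epsilon)\tau$. Then $h(\sigma)\ge(1+c_\epsilon)h$. By (11) and the mean value theorem, $\Psi_a\ge(1-4\zeta)(M_a(\sigma)-Z_a')$, where

$$Z_a'=2\kappa t\,\Gamma\,\big|\{y\in I:T_a(y)<T_a(0)\le R^{-1}(\sigma)\}\big|.$$

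Lemma 4.5 and (8) give $\mathbb EZ_a'\le18(k\sigma)^2\,\Gamma\log\Gamma\le C_\epsilon\gamma h^{9/5}$. Given (9), the event $Y\le h$ requires the average of the $Z_a'$ to exceed $c_\epsilon h$. This has probability at most

$$C_\epsilon\gamma h^{4/5}\le C_\epsilon\gamma\,\tau^2/\bar R^2,$$

which proves (R2) for small $\gamma$. Lemma 4.3 completes the proof. □

**Proof of Corollary 2.4.** Let $F(y)=y^2(1-y)^{j-1}$ and $g=NF(\alpha_N/N)$. Output $\iint_{\hat\Omega}(-g')\,d\tau\,dt$. We have $|g'|\le2|\alpha_N'|$ and $g(\tau_1)\le2\epsilon\,\alpha_N(\tau_1)$.

Given the graph, the target is Poisson with mean $\iint K_j\,dx\,dt$, where $K_j$ refers to the tree of all $N$ genomes. Lemma 4.1(3) gives $\mathbb E[K_j\mid A_N]=NF(A_N/N)+O_j(1)$. So $\mathbb E|K_j-g|=O_j(\sqrt{\alpha_N})\le\epsilon\alpha_N$ for $t\le t_1$. Later times contribute $O(\epsilon\,\mathbb EV_N)$, by (3) and the bound $\mathbb E[K_j\mid A_N]\le A_N(A_N-1)/k$.

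Hence the analogue of (2) holds with $g$ in place of $\beta$, and (4) proves the first claim. The second follows by subtracting the counts for $1,\dots,j-1$ from $V_N$. □

### 4.6 Lower bounds

Both constructions satisfy $R(t)\ge c_0t^2/N$ for a constant $c_0>0$. Apply the first bound in (1) for $t\le\sqrt N$ and the second for $t>\sqrt N$. This gives

$$\mathbb E\Big|V_N-\int_0^\infty\alpha_N(R(t))\,dt\Big|=O_{c_0}(\sqrt N\log N).\tag{12}$$

**Proof of Theorem 2.5.** For a constant $u\ge2$, take

$$R_+(t)=\frac{t^2}{uN},\qquad R_-(t)=\frac{\max(t,\,t^2/u)}N.$$

Both are 4-regular, and they agree from time $u$ on. For $R_+$, the integral in (12) equals $\pi N\sqrt{u/2}$. For $R_-$, it lies between $2N\log(1+u/2)$ and $2N\log(1+u/2)+2N$. A large $u$ gives the first two properties.

Consider the graph on $[0,u]$ with mergers switched off. Its number of lineages $n(t)$ is a Yule process of rate at most $\kappa$ started from $k$, so $\mathbb En(u)^2\le2k^2e^{2\kappa u}$. Relative to this process, the law under $R_\pm$, restricted to the event of no merger, has density

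$$\exp\Big(-\int_0^u\binom{n(t)}2dR_\pm\Big)\ge\exp\Big(-\frac{u\,n(u)^2}{2N}\Big).$$

By Jensen's inequality, the two laws share mass at least $\exp(-ue^{2\kappa u}k^2/N)$. After time $u$ the dynamics coincide, and mutations are added by the same rule. □

**Proof of Theorem 2.6.** Put $\tau_*=1/(4k)$, $\theta=\sqrt{N/(8k)}$ and $D=\lfloor\theta/10\rfloor$. Define $R_\pm$ by

$$R_\pm\Big(\theta s\pm\frac{\theta\sin Ds}{2D}\Big)=\tau_*\sin^2\frac s2\quad(0\le s\le\pi),\qquad R_\pm(t)=\tau_*\Big(\frac t{\pi\theta}\Big)^2\quad(t\ge\pi\theta).$$

Both are within absolute constant factors of $t^2/N$, so both are $B$-regular.

*The targets differ.* Times after $\pi\theta$ contribute $O(N/\theta)=o(N)$ to the integral in (12). Earlier times contribute

$$N\theta\int_0^\pi\frac{1\pm\frac12\cos Ds}{1+\theta^2\sin^2(s/2)}\,ds=\frac{\pi N\theta}{\sqrt{1+\theta^2}}\left(1\pm\frac12\Big(\frac{\sqrt{1+\theta^2}-1}{\sqrt{1+\theta^2}+1}\Big)^{D}\right)\sim\pi N\big(1\pm\tfrac12e^{-1/5}\big).$$

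Both values exceed $N$, and their ratio exceeds 2.

*Coupling.* Use the same Kingman $k$-coalescent, on the clock $\tau$, for both histories. Given this tree, the fingerprint entries are independent Poisson variables with means $L_i^\pm=\int K_i(R_\pm(t))\,dt$. These means differ by

$$\Delta_i=L_i^+-L_i^-=\theta\int_0^\pi K_i\big(\tau_*\sin^2(s/2)\big)\cos Ds\,ds.$$

*The mean of $\Delta_i$.* For a bounded function $\varphi$ of $p$ block sizes, let $\Phi_p[\varphi]$ be its sum over ordered $p$-tuples of distinct blocks. Then $|\Phi_p[\varphi]|\le k^p\|\varphi\|_\infty$, and $\Phi_p=0$ for $p>k$.

Let $\mathcal L$ be the generator of the coalescent. Counting the tuples destroyed and created by a merger gives

$$\mathcal L\Phi_p[\varphi]=-\binom p2\Phi_p[\varphi]+\Phi_{p+1}[\tilde\varphi],\qquad\|\tilde\varphi\|_\infty\le\tfrac32p\,\|\varphi\|_\infty.$$

So $\mathcal L$ multiplies the bound $k^p\|\varphi\|_\infty$ by at most $2pk$. By induction, $|\mathcal L^DK_i|\le k(2k)^DD!$.

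By Taylor's theorem, $\mathbb EK_i$ is within $k2^{-D}$ of a polynomial of degree below $D$ on $[0,\tau_*]$. After the substitution $\tau=\tau_*\sin^2(s/2)$, that polynomial is orthogonal to $\cos Ds$. Hence, for large $C$,

$$|\mathbb E\Delta_i|\le\pi\theta k2^{-D}\le k^{-2}.$$

For independent sites, the total variation distance is at most $\sum_i|\mathbb E\Delta_i|\le1/k$. This proves the last assertion of the theorem.

*The variance of $\Delta_i$.* Generate the tree by giving each pair of genomes a rate-one Poisson clock. When a clock rings, merge the two blocks if both genomes are the least elements of their blocks.

The rings before $\tau_*$ form an Erdős–Rényi graph with edge probability at most $1/(4k)$, and each component evolves according to its own rings. By comparison with a subcritical branching process, the component of a given vertex has size at least $i$ with probability $O(e^{-c_1i})$, for an absolute $c_1>0$.

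Integration by parts writes $\Delta_i$ as a sum over mergers of terms of size $O(\theta/D)=O(1)$. A component of size $r$ thus contributes $O(r)$, and it contributes nothing if $r<i$.

The Poincaré inequality for Poisson processes [23] bounds a variance by the expected squared effect of adding one point, integrated against the intensity. The total intensity here is $\binom k2\tau_*\le k$. Therefore

$$\operatorname{Var}\Delta_i=O(ke^{-c_2i})$$

for an absolute $c_2>0$. Moreover, with probability $1-o(1)$, we have $\Delta_i=0$ for all $i>i_*$, where $i_*=O(\log k)$.

*The Poisson noise hides $\Delta_i$.* Fix $i\le i_*$. The clock interval $[i/k,2i/k]$ lies after $\tau_*$ and lasts at least $\theta$ time units. On it, $\frac1{1+i}\le\alpha_k/k\le\frac2{2+i}$.

By parts (1) and (3) of Lemma 4.1 and Chebyshev's inequality, at each such time $K_i\ge c_3k/i^2$ except with probability $O(i^4/k)$. Apply Markov's inequality to the fraction of exceptional times, and take a union bound over $i$. With probability $1-o(1)$,

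$$L_i^\pm\ge\frac{c_3\theta k}{2i^2}\quad\text{for all }i\le i_*.$$

Given the tree, the Kullback–Leibler divergence between the two fingerprint laws is at most $\sum_i\Delta_i^2/L_i^-$. Its expectation, restricted to the high-probability events above, is

$$O\Big(\sum_{i\le i_*}\frac{i^2\,(ke^{-c_2i}+k^{-4})}{\theta k}\Big)=O(1/\theta)=o(1).$$

Pinsker's inequality, averaged over the tree, completes the proof. □
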